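# Kalman-Smoother Accuracy for Unknown Linear Gaussian Systems from Polylogarithmically Many State Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear Gaussian system with $n$ states, $m$ inputs and $p$ outputs is run once for $T$ steps. Inputs and outputs are recorded throughout, but the state is measured only $N$ times, with independent Gaussian errors. The input is white Gaussian noise plus optional static output feedback, and the output noise has nonsingular covariance. We prove that $N=O(n(m+p)\varepsilon^{-1}\log^{10}(TN/\delta))$ state samples suffice to reconstruct the whole state trajectory. With probability $1-\delta$, the squared error of a state coordinate is at most $1+\varepsilon$ times that of the Kalman smoother that knows the model, plus $\varepsilon$ times the sample noise variance per step. The constant is absolute, and no stability, observability, controllability or mixing is assumed. The estimator is one convex program, and the sampling instants are drawn in advance from a fixed law that favors the ends of the record. For $p\le n$, a lower bound matches this sample size up to logarithmic factors. Sampling at a constant rate works away from the ends, at a cost logarithmic in the state amplitude. For stationary systems and sufficiently long records, the same samples yield a near-optimal online moving horizon estimator.

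## I. Introduction

A state estimator has to report the state in coordinates that have physical meaning. When the model is unknown, inputs and outputs cannot supply these coordinates, because a change of state basis leaves them unchanged [2]. Data-driven moving horizon estimators (MHEs) therefore draw on offline measurements of the state [3]. Such measurements, for example laboratory assays, are the expensive part of the data.

Duan, He, Lv and Wen [1] formulated the resulting two-rate problem, in which one dense input-output trajectory is accompanied by a few noisy state samples. They asked how much offline data is needed to approach a model-based estimator. Their sufficient sample size grows with the horizon, the system gains and the inverse observability margin, and their analysis treats the segments of the trajectory as independent. Ye et al. [4] learn a Kalman filter online from random state queries and obtain $\sqrt T$ regret. They assume a stable system, and their constants depend on its decay rates. These results leave open whether slow, unstable or weakly observable dynamics really require more state samples.

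Two other lines of work bear on this question. The first exploits low order. Projected Hankel matrices underlie subspace identification [5], and their nuclear norm has been used to fill in missing data [6]. Known recovery guarantees cover incoherent sums of exponentials [7] and independent experiments [8]. Lee [9] used Hankel matrices at dyadic scales to remove polynomial dependence on the memory length. That improvement concerns stable systems with fully recorded outputs and no process noise. The second line chooses where to sample. Chen and Price [10] give relative-error guarantees for a known linear family of signals, and an end-weighted sampling law for sparse sums of sinusoids. In the two-rate problem the signal family is nonlinear, and it depends on a record that may be nonstationary or explosive.

This paper shows that, up to logarithmic factors, the dimensions alone determine the number of state samples needed to reconstruct the trajectory. For the Gaussian model of Section II, the results are as follows.

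1. About $n(m+p)/\varepsilon$ samples reconstruct the offline trajectory of every such system with relative excess error $\varepsilon$ (**Theorem 1**). The estimator is convex and uses neither the order nor any noise level (**Algorithm 1**).
2. Given a bound on the ratio of state amplitude to sample noise, the samples may be spread uniformly. The guarantee is then tapered near the ends, and the ratio enters through its logarithm (**Theorem 2**).
3. For $p\le n$ the sample size is optimal up to logarithmic factors, even for stable observable systems and adaptive sampling (**Theorem 3**).
4. For stationary systems the reconstruction gives an online MHE that approaches the best model-based one (**Theorem 4**). The horizon and the mixing time determine the required length of the input-output record. They affect $N$ only through $\log T$.

The proof rests on two facts. First, the record defines an exact Parseval decomposition into $O(\log T)$ projected Hankel matrices, and the Kalman smoother has rank at most $2n$ in each. Second, this decomposition is incoherent with point sampling for every system in the class. Incoherence is thus proved rather than assumed.

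*Notation:* $[i,j)$ denotes the integers $i,\dots,j-1$, and $\mathbf 1_t$ is a standard basis vector. The Euclidean and operator norms are written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the $r$ largest squared singular values of $X$ is $\|X\|_{(r)}^2$. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants, $c$ may change between occurrences, and $a\lesssim b$ means $a\le cb$.

## II. Problem Formulation

### A. System Description

Consider
$$
x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad y_t=Cx_t+\nu_t,\qquad u_t=Ky_t+\tilde u_t, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $n,m,p\ge1$. The experiment in [1] has $K=0$.

**Assumption 1.** The vectors $x_0,\omega_t,\nu_t,\tilde u_t$, $t\ge0$, are independent and Gaussian. The mean and covariance of $x_0$ are arbitrary. The others have mean zero and constant covariances $\Sigma_\omega\succeq0$, $\Sigma_\nu\succ0$ and $\Sigma_u\succeq0$.

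All matrices and noise statistics are unknown. Nothing else is assumed about them unless stated.

### B. Data Collection

The *record* consists of $z_t=(u_t,y_t)$ for $t\in[0,T)$, where $T\ge2$. We treat one state coordinate, or any fixed linear function $s_t=f^\top x_t$. Its *samples* are
$$
\bar s_i=s_{h_i}+\sigma\gamma_i,\qquad i=1,\dots,N, \tag{2}
$$
where $N\ge1$, $\sigma\ge0$, and the $\gamma_i$ are independent standard Gaussians, independent of the trajectory. An instant may be selected more than once, and each selection has its own error.

Fix $\delta\in(0,1/2]$, and throughout put
$$
q=m+p,\qquad r=2n,\qquad \ell=\log(TN/\delta),\qquad d_t=\min\{t+1,\,T-t\}.
$$

### C. Problem Statement

The benchmark is the Kalman smoother of the true model,
$$
s^\star_t=\mathbb E[s_t\mid z_0,\dots,z_{T-1}],\qquad e=s-s^\star\in\mathbb R^T .
$$
No estimator built from the model and the record has smaller mean-square error. This includes the Kalman filter and every model-based MHE.

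**Problem 1.** Given $\varepsilon\in(0,1]$, use the record and as few samples as possible to compute $\hat s\in\mathbb R^T$ such that, with probability at least $1-\delta$,
$$
\|\hat s-s\|^2\le(1+\varepsilon)\|s^\star-s\|^2+\varepsilon T\sigma^2 . \tag{3}
$$
Then use $\hat s$ to build an MHE for an online trajectory.

## III. Estimator Design

Take a window $I\subseteq[0,T)$ of length $\Lambda\ge2$. Relabel it as $[0,\Lambda)$ and read time indices modulo $\Lambda$. Append to the $q$ channels of the record one more channel, the indicator of $t=\Lambda-1$. It will absorb the mismatch between the two ends.

Let $\mathcal V_{[i,j)}\subseteq\mathbb R^\Lambda$ be the span of the sequences $t\mapsto v_{t+a}$, where $v$ is one of these $q+1$ channels and $a\in[i,j)$. Let $P_{[i,j)}$ be its orthogonal projector. For $g\in\mathbb R^\Lambda$, let $H_k(g)$ be the $k\times\Lambda$ matrix with entries $H_k(g)_{a,t}=g_{t+a}$, $a\in[0,k)$. The *lifts* of $g$ are
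$$
g^\top P_{[0,1)},\qquad
\frac{H_k(g)\,(P_{[0,2k)}-P_{[0,k)})}{\sqrt{2k}},\qquad
\frac{H_k(g)\,(P_{[-k,k)}-P_{[0,k)})}{\sqrt{2k}}, \tag{4}
$$
where $k=1,2,4,\dots$ and $k<\Lambda$. Enumerate them as $\mathcal L^I_1g,\dots,\mathcal L^I_Mg$, with $M=2\lceil\log_2\Lambda\rceil+1$.

Given linear maps $\mathcal L_b$, a sampling law $\pi$ and observations $\bar g_i$, consider
$$
\min_{g\in\mathbb R^T}\ \Big(\frac1N\sum_{i=1}^N\frac{(\bar g_i-g_{h_i})^2}{\pi_{h_i}}\Big)^{1/2}+\lambda\sum_{b=1}^M\|\mathcal L_bg\|_* . \tag{5}
$$
The square root, as in [13], makes $\lambda$ independent of the noise level. If there are several minimizers, take the one of least norm.

> **Algorithm 1.**
>
> 1. Before the experiment, draw $h_1,\dots,h_N$ independently from $\pi_t\propto1/d_t$.
> 2. Form the lifts (4) of the window $[0,T)$.
> 3. Let $\hat s$ solve (5) with $\bar g_i=\bar s_i$ and $\lambda=c_1\sqrt{q\ell^9/N}$.
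> 4. For online use, fix a horizon $L$ and a lag $j\in\{0,\dots,L\}$. Put $\zeta_t=(z_{t-L},\dots,z_t)$ and let $\hat\theta$ minimize $\sum_{t=L}^{T-1}(\hat s_{t-j}-\theta^\top\zeta_t)^2$. On the online trajectory, estimate $s_{t-j}$ by $\hat\theta^\top\zeta_t$.

The lag $j=0$ gives a filter, and $j=L$ gives the estimate studied in [1]. Algorithm 1 samples densely near the two ends. The following variant does not.

> **Algorithm 2.** The parameters are $\vartheta\in(0,1/4]$ and $R>0$, with $\Lambda=\lfloor\vartheta T/(R+1)\rfloor\ge2$.
>
> 1. For $j=0,\dots,T-\Lambda$, put $I_j=[j,j+\Lambda)$ and
> $$\alpha_j=\Lambda^{-1}\min\big\{1,\ \exp(\min\{j,T-\Lambda-j\}/\Lambda-R)\big\},\qquad w_t=\sum_{j:\,t\in I_j}\alpha_j .$$
> 2. Draw $h_1,\dots,h_N$ independently from $\pi_t\propto1/\min\{d_t,\Lambda\}$. Let $\mathcal T=\{t:d_t\ge\Lambda\}$. If $h_i\in\mathcal T$, set $\bar g_i=\sqrt{w_{h_i}}\,\bar s_i$. Otherwise take no measurement and set $\bar g_i=0$.
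> 3. Let $\mathcal L_bg$ be the horizontal concatenation over $j$ of $\sqrt{\alpha_j}\,\mathcal L_b^{I_j}\big((g/\sqrt w)|_{I_j}\big)$, with entrywise division.
> 4. Let $\hat g$ solve (5) with $\lambda=c_1\sqrt{q\ell^9R/(\vartheta N)}$, and return $\hat s=\hat g/\sqrt w$.

The instants that Algorithm 2 actually measures are uniformly distributed on $\mathcal T$.

**Remark 1.** In both cases (5) is a semidefinite program of size polynomial in $T$ and $N$. The analysis assumes exact arithmetic.

## IV. Performance Analysis

### A. Structure of the Lifts

**Proposition 1.** *Under Assumption 1, the following hold for every window $I$.*

*(i) $\sum_b\|\mathcal L_b^Ig\|_F^2=\|g\|^2$ for all $g$.*

*(ii) The columns of $\mathcal L_b^I(s^\star|_I)$ lie in a subspace of dimension at most $r$. This subspace is the same for all windows of the same length.*

For $t\in I=[j,j+\Lambda)$, write $d_t^I=\min\{t-j+1,\ j+\Lambda-t\}$.

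**Proposition 2.** *Suppose that Assumption 1 holds, and fix $2\le\Lambda\le T$. With probability at least $1-\delta/4$, for all windows $I$ of length $\Lambda$, all $t\in I$ and all $b$,*
$$
\|\mathcal L_b^I\mathbf 1_t\|_{(r)}^2\lesssim\frac{rq\ell^4}{d_t^I}, \tag{6}
$$
$$
e_t^2\lesssim\frac{rq\ell^5}{d_t^I}\sum_{t'\in I}e_{t'}^2 . \tag{7}
$$

The proofs are in Sections VII-B and VII-C. Proposition 2 is the step that removes all system-dependent constants. It adapts to random subspaces an averaging argument known for deterministic shift-invariant spaces [11]. Hypercontractivity then turns a bound of constant probability into one of high probability, in the spirit of [12].

The next statement does not involve the dynamics. It is an oracle inequality with leading constant one, of the kind proved for matrix completion in [14].

**Proposition 3.** *Fix a positive probability vector $\pi$, vectors $g^\star,e\in\mathbb R^T$ and numbers $\sigma_t\ge0$. Put $V=\|e\|^2+\sum_t\sigma_t^2$. Let $\mathcal L_1,\dots,\mathcal L_M$, with $M\le2\lceil\log_2T\rceil+1$, be linear maps into matrices with at most $T$ rows and $T^2$ columns. Suppose that, for all $g,b,t$,*
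$$
\sum_b\|\mathcal L_bg\|_F^2=\|g\|^2,\quad \operatorname{rank}\mathcal L_bg^\star\le r,\quad
\|\mathcal L_b\mathbf 1_t\|^2_{(r)}\le r\mu\pi_t,\quad e_t^2+\sigma_t^2\le\Gamma\pi_tV. \tag{8}
$$
*Let the $h_i$ be independent draws from $\pi$, and let $\bar g_i=g^\star_{h_i}+e_{h_i}+\sigma_{h_i}\gamma_i$. If*
$$
N\ge c\,\Gamma\ell^2\qquad\text{and}\qquad c\mu\ell^4/N\le\lambda^2\le1/(625\,rM),
$$
*then with probability at least $1-\delta/2$ every minimizer $\hat g$ of (5) satisfies*
$$
\|\hat g-g^\star-e\|^2\le\|e\|^2+169\,\lambda^2rM\,V .
$$

The proof is in Section VII-D.

### B. Sample Complexity of State Reconstruction

**Theorem 1.** *There are absolute constants $c_1,c_2$ with the following property. Consider any system (1) satisfying Assumption 1, and let $\varepsilon\in(0,1]$. If*
$$
N\ge c_2\,\frac{n(m+p)}{\varepsilon}\,\log^{10}\frac{TN}{\delta}, \tag{9}
$$
*then the output $\hat s$ of Algorithm 1 satisfies (3) with probability at least $1-\delta$.*

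The proof is in Section VII-E. Inequality (3) compares realized errors on the same trajectory. It does not involve the size of the state, which may grow exponentially.

**Corollary 1.** *Suppose that Assumption 1 holds and that the whole state is sampled with $\mathcal N(0,\Sigma_\chi)$ errors. Suppose that (9) holds with $\delta/n$ in place of $\delta$. Run Algorithm 1 with this confidence level on each coordinate, using the same instants. With probability at least $1-\delta$,*
$$
\sum_t\|\hat x_t-x_t\|^2\le(1+\varepsilon)\sum_t\|x_t^\star-x_t\|^2+\varepsilon T\operatorname{tr}\Sigma_\chi ,
$$
*where $x^\star$ is the Kalman smoother. In particular, recovery is exact on this event if $x_0$ is deterministic and $\Sigma_\omega=\Sigma_\chi=0$.*

This follows from Theorem 1 by a union bound.

**Theorem 2.** *Suppose that Assumption 1 holds, $\sigma>0$, and $\mathbb Es_t^2\le S^2$ for $t<T$. Run Algorithm 2 with $R\ge\ell+5+\log(1+S^2/\sigma^2)$ and $T\ge2(R+1)/\vartheta$. If $\varepsilon\in(0,1]$ and*
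$$
N\ge c_2\,\frac{n(m+p)}{\varepsilon}\cdot\frac{R}{\vartheta}\,\ell^{10},
$$
*then with probability at least $1-\delta$,*
$$
\sum_{t\in\mathcal T}w_t(\hat s_t-s_t)^2\le(1+\varepsilon)\sum_{t\in\mathcal T}w_t(s^\star_t-s_t)^2+\varepsilon T\sigma^2 .
$$
*The weights satisfy $0<w_t\le1$, and $w_t=1$ whenever $d_t\ge\vartheta T$.*

The proof is in Section VII-F. The moment condition corresponds to Assumption 2 of [1]. Because only $\log S$ appears, $N$ remains polylogarithmic in $T$ when the state grows polynomially.

### C. Lower Bound

**Theorem 3.** *Let $d=n(m+\min\{p,n\})$, $\sigma>0$, $\varepsilon\in(0,1]$ and $T\ge c_3d\log(2d)$. Suppose that a procedure attains (3) for the first state coordinate, with probability at least $1/2$, on every system satisfying Assumption 1 with $K=0$, $A$ nilpotent and $(C,A)$ observable.*

*(i) If its instants are chosen independently of the data, then $N\ge d/(c_3\varepsilon)$.*

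*(ii) If they may depend on the whole record and on earlier samples, then $N\ge d/(c_3\varepsilon\log T)$.*

The proof is in Section VII-G. For $p\le n$ and $\sigma>0$, Theorems 1 and 3 determine the worst-case sample complexity of (3) up to logarithmic factors.

### D. Performance Gap of the Online Estimator

Suppose now that $A+BKC$ is Schur stable and that the offline and online trajectories are independent and stationary. The online risk is $\mathcal R(\theta)=\mathbb E(s_{t-j}-\theta^\top\zeta_t)^2$. Its minimum $\mathcal R_\star$ is the error of the best model-based estimator that uses the window $\zeta_t$.

Let $\varrho_k$ be the largest canonical correlation between $(s_{t-j},\zeta_t)$ and the same vector $k$ steps later. By stability, the sums
$$
\tau=\sum_{k\in\mathbb Z}\varrho_k^2,\qquad \kappa=\sum_{k\in\mathbb Z}|\mathbb E s_0s_k|
$$
are finite.

**Theorem 4.** *In this setting, suppose that Assumption 1 and (9) hold, $\varepsilon\le1/2$, and $U=\mathcal R_\star+\sigma^2>0$. Put $D=(L+1)q$. If*
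$$
T\ge\frac{c_4}{\delta}\Big(\frac{D^2\tau}{\varepsilon^2}+\frac{(N+D)\kappa}{\varepsilon U}\Big), \tag{10}
$$
*then Algorithm 1 gives $\mathcal R(\hat\theta)\le\mathcal R_\star+c_4\varepsilon U$ with probability at least $1-2\delta$.*

The proof is in Section VII-H. The difference $\mathcal R(\hat\theta)-\mathcal R_\star$ equals the mean-square gap between the learned and the optimal estimates. Taking equality in (9), the root-mean-square gap is $O\big(\ell^5\sqrt{n(m+p)U/N}\big)$ whenever the hypotheses hold.

## V. Examples

Three analytic examples explain the design choices. In the first two, $B$, $K$ and $\Sigma_\omega$ vanish and $x_0$ is deterministic, so $e=0$.

*Periodic sampling cannot give Theorem 1.* Let $A$ be the planar rotation by $\pm2\pi/h$ with $h\ge3$. Take $x_0=(a,0)$, $C=(1,0)$, and let $s_t$ be the second coordinate. Both systems are observable, and $s_t=\pm a\sin(2\pi t/h)$. The record and all samples at multiples of $h$ have the same law under both signs. For large $a$, no estimator satisfies (3) on both systems with probability above $1/2$.

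*The ends must be sampled.* Take $n=1$, $A=0$ and $(C,x_0)=\pm(1,a)$. Only a sample at $t=0$ distinguishes the two signs. Hence uniform sampling with $N=o(T)$ cannot give (3) on the whole record with high probability for all $a$.

*Noisy states should not be used as regressors.* The estimator of [1] regresses outputs on the measured states and the inputs, to estimate an observability matrix $G$. Consider independent segments with true initial states $\mathcal N(0,\sigma_x^2I)$ and sensor errors $\mathcal N(0,\sigma_\chi^2I)$ independent of those states. By the law of large numbers the estimate converges to $G\sigma_x^2/(\sigma_x^2+\sigma_\chi^2)$, and not to $G$. The proof of [1, Proposition 1] treats the error as independent of the measured state, which fails for such a sensor. In (5) the samples appear only as responses.

## VI. Conclusion

For every linear system satisfying Assumption 1, about $n(m+p)/\varepsilon$ randomly timed state samples and one input-output record match the Kalman smoother in the sense of (3). For $p\le n$ this count is optimal up to logarithmic factors. The system-independent guarantee concerns offline reconstruction, while the online guarantee also needs stationarity and a long record. The constants and the power of the logarithm have not been optimized, so (9) certifies $N<T$ only for very long records. Sharper logarithmic factors and non-Gaussian noise remain open.

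## VII. Appendix

### A. Five Basic Lemmas

**Lemma 1** ([15, Theorems 1.5, 1.6 and 3.6]).

*(a) Let $A_i$ be fixed $d_1\times d_2$ matrices, and let $\gamma_i$ be independent standard Gaussians or random signs. With $v=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$,*
$$\mathbb P\Big(\big\|\sum\gamma_iA_i\big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v}\Big).$$

*(b) Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le a$. With $v=\max\{\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|\}$,*
$$\mathbb P\Big(\big\|\sum X_i\big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

*(c) Let $Y_i$ be independent symmetric $d\times d$ matrices with $\mathbb E\exp(Y_i)\preceq\exp(a_i)I$. Then $\mathbb P(\lambda_{\max}(\sum Y_i)\ge x)\le d\exp(\sum a_i-x)$.*

**Lemma 2** ([16, Theorem 1], for the square loss). *Let $\mathcal H$ be a class of real functions with $\varphi^2\le\mu$. Define*
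$$\mathfrak R=\sup_{t_1,\dots,t_N}\mathbb E\sup_{\varphi\in\mathcal H}\frac1N\Big|\sum_i\pm\varphi(t_i)\Big|,$$
*with independent random signs. For i.i.d. points $h_i$, with probability at least $1-\delta'$, every $\varphi\in\mathcal H$ satisfies*
$$
\mathbb E\varphi^2\le\frac4{3N}\sum_i\varphi(h_i)^2+c\Big(\mathfrak R^2\log^3(2N)+\frac{\mu\log(1/\delta')}N\Big).
$$

**Lemma 3** (Gaussian hypercontractivity [17, Section 11.1]). *Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb EXY^\top=\rho'I$ and $|\rho'|\le\rho\le1$. For every Borel set $\mathcal B$,*
$$\mathbb P(X\in\mathcal B,\ Y\in\mathcal B)\le\mathbb P(X\in\mathcal B)^{2/(1+\rho)}.$$

**Lemma 4.** *Let $\xi_t$ be i.i.d. $\mathcal N(0,I_{\bar q})$, and let $E$ have rows $(\xi_t^\top,\dots,\xi_{t+\bar k-1}^\top)$ for $t\in[0,\bar\Lambda)$. Put $\bar d=\bar k\bar q$, and suppose that $\bar\Lambda\ge c\bar d\log(2\bar d)$. Each of the following has probability at least $0.95$:*

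*(a) $E^\top E\succeq(\bar\Lambda/8)I$;*

*(b) a fixed block of at most $\bar k$ consecutive rows has squared operator norm $\lesssim\bar d\log(2\bar d)$.*

*Proof.* Part (b) is Lemma 1(a) with $v=\bar d$.

For (a), take $Q=\lfloor\bar\Lambda/(2\bar k)\rfloor$ blocks of $\bar k$ rows, starting at rows $0,2\bar k,4\bar k,\dots$. Their Gram matrices $G_i$ are independent and have mean $\bar kI$. For two rows $g,g'$ with $F=\mathbb Egg'^\top$, Wick's formula gives
$$\mathbb E\,gg^\top g'g'^\top=I+F^2+(\operatorname{tr}F)F .$$
Here $\|F\|\le1$, and $\operatorname{tr}F$ equals $\bar d$ for equal rows and $0$ otherwise. Hence $\|\mathbb EG_i^2\|\le3\bar k\bar d$.

Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E\exp(-aG_i)\preceq\exp(-a\bar k+\frac32a^2\bar k\bar d)I$ for $a>0$. Lemma 1(c) with $Y_i=-aG_i$ and $a=1/(6\bar d)$ gives
$$
\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum G_i\big)\le Q\bar k/2\Big)\le\bar d\exp\big(-Q/(24\bar q)\big)\le0.05 .
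$$
Finally, $Q\bar k/2\ge\bar\Lambda/8$. ∎

**Lemma 5.** *Let $x_{t+1}=A_0x_t+G_0\xi^0_t$ and $z_t=C_0x_t+D_0\xi_t^0$, with $x_t\in\mathbb R^n$, $z_t\in\mathbb R^{\bar q}$ and i.i.d. standard Gaussian $\xi_t^0$. On an extended probability space,*
$$x'_{t+1}=A_1x_t'+G_1\xi_t,\qquad z_t=C_1x'_t+D_1\xi_t,$$
*where $\dim x'_t\le n$ and the $\xi_t$ are i.i.d. $\mathcal N(0,I_{\bar q})$. The vector $x_0'$ may depend on $\xi$.*

*Proof.* After factoring out the unobservable subspace, assume that $(C_0,A_0)$ is observable. For a gain $J$ put
$$F_J(P)=(A_0-JC_0)P(A_0-JC_0)^\top+(G_0-JD_0)(G_0-JD_0)^\top .$$
Let $F(P)$ be the conditional covariance of $x_1$ given $z_0$ when $x_0\sim\mathcal N(0,P)$ is independent of the noise. It is the minimum of $F_J(P)$ over $J$ in the semidefinite order, so $F$ is monotone.

Choose $J_0$ with $A_0-J_0C_0$ stable, and solve $P_0=F_{J_0}(P_0)$. The iterates $P_{i+1}=F(P_i)$ decrease to some $P\succeq0$. Monotonicity gives $P\succeq F(P)$. Passing to the limit in $P_{i+1}\preceq F_J(P_i)$ for each $J$ gives $P\preceq F(P)$. Thus $P=F(P)$.

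Run a copy of the system with the same noise and an independent initial state $\tilde x_0\sim\mathcal N(0,P)$. Its Kalman predictor is time invariant:
$$\hat x_{t+1}=A_0\hat x_t+J\iota_t,\qquad\tilde z_t=C_0\hat x_t+\iota_t .$$
The innovations are i.i.d. Gaussian, so we may write $\iota_t=D_1\xi_t$. Since $z_t-\tilde z_t=C_0A_0^t(x_0-\tilde x_0)$, the choice $x_t'=\hat x_t+A_0^t(x_0-\tilde x_0)$ proves the lemma. ∎

### B. Proof of Proposition 1

(i) Define
$$\beta_k=\frac1k\sum_{a=0}^{k-1}\|P_{[-a,k-a)}g\|^2 .$$
Cyclic shifts are orthogonal maps that translate the lag intervals. Hence row $a$ of $H_k(g)P_{[i,j)}$ has norm $\|P_{[i-a,j-a)}g\|$. The projectors in each difference in (4) are nested. Therefore the squared Frobenius norms of the two lifts at scale $k$ add up to
$$
\frac1{2k}\sum_{a=0}^{k-1}\Big(\|P_{[-a,2k-a)}g\|^2+\|P_{[-k-a,k-a)}g\|^2-2\|P_{[-a,k-a)}g\|^2\Big)=\beta_{2k}-\beta_k .
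$$
The first lift contributes $\beta_1$. For $k\ge\Lambda$, the shifts of the indicator channel span $\mathbb R^\Lambda$, so $\beta_k=\|g\|^2$. The sum telescopes to $\|g\|^2$.

(ii) Given the record, the law of $(x_0,\omega)$ is the prior reweighted by
$$\exp\Big(-\tfrac12\sum_t(y_t-Cx_t)^\top\Sigma_\nu^{-1}(y_t-Cx_t)\Big),$$
where $x_t$ is computed with the recorded inputs. This law is Gaussian, so its mean is its mode. The optimality conditions are the usual smoothing equations
$$
x^\star_{t+1}=Ax^\star_t+\Sigma_\omega\psi_{t+1}+Bu_t,\qquad
\psi_t=A^\top\psi_{t+1}-Wx^\star_t+C^\top\Sigma_\nu^{-1}y_t, \tag{11}
$$
with $W=C^\top\Sigma_\nu^{-1}C$ and $\psi_T=0$.

Restrict $x^\star$ and $\psi$ to the window and read the indices cyclically. Then (11) can fail only at $t=\Lambda-1$. It holds for all $t$ once each equation receives an extra forcing term, equal to a constant vector times the indicator channel.

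Now take $k$ consecutive pairs of equations, starting at $t$. Regard $x_t^\star$, $\psi_{t+k}$ and the forcing as given. This is a square linear system in the remaining unknowns. A homogeneous solution has $x_t=0$ and $\psi_{t+k}=0$, and it satisfies
$$
\psi_{i+1}^\top x_{i+1}-\psi_i^\top x_i=\psi_{i+1}^\top\Sigma_\omega\psi_{i+1}+x_i^\top Wx_i .
$$
The left side sums to zero. Thus $\Sigma_\omega\psi_{i+1}=0$ and $Wx_i=0$ for all $i$, and the recursions force $x=\psi=0$.

The system is therefore invertible, and its matrix does not depend on $t$. Consequently $H_k(s^\star|_I)=O_kX+Y$, where:

- $O_k\in\mathbb R^{k\times2n}$ depends only on the model and $k$;
- column $t$ of $X$ is $(x^\star_t,\psi_{t+k})$;
- every row of $Y$ lies in $\mathcal V_{[0,k)}$.

Both projector differences in (4) annihilate $Y$, so the columns of the lifts lie in the range of $O_k$. The first lift has only one row. ∎

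### C. Proof of Proposition 2

For a subspace $\mathcal V$ of sequences and a set $W$ of instants, let $\phi_W(\mathcal V)$ be the sum of the $r$ largest eigenvalues of the $W\times W$ block of its projector $P_{\mathcal V}$. Clearly $\phi_W\le r$. The identity
$$u^\top P_{\mathcal V}u=\max_{v\in\mathcal V}\big(2u^\top v-\|v\|^2\big)$$
shows that $\phi_W$ does not decrease when $\mathcal V$ is enlarged. It also does not decrease when the sequences are restricted to a set containing $W$.

Fix a window, relabelled $[0,\Lambda)$, an instant $t$ and a scale $k$. Write $d=d_t^I$ and $W=\{t-k+1,\dots,t\}$ modulo $\Lambda$. For either lift $X$ of $\mathbf 1_t$ at scale $k$, the matrix $2kXX^\top$ is, up to ordering, the $W\times W$ block of a projector onto a subspace of $\mathcal V_{[-k,2k)}$. Hence
$$\|X\|_{(r)}^2\le\phi_W(\mathcal V_{[-k,2k)})/k .$$
The first lift obeys this bound with $k=1$. Put $\beta=\delta/(8T^3)$. We show that
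$$
\phi_W(\mathcal V_{[-k,2k)})\lesssim krq\ell^4/d\quad\text{with probability at least }1-\beta. \tag{12}
$$
This is trivial if $d\le ckq\ell^4$. Assume the opposite, with $c$ large, and put $\bar\Lambda=\lfloor d/2\rfloor$.

*Step 1: a larger space whose law does not depend on position.* Represent the record as in Lemma 5. For an array $\xi=(\xi_0,\dots,\xi_{\bar\Lambda+3k-2})$, define
$$\mathcal U(\xi)=\mathcal E(\xi)+\mathcal X(\xi)+\mathcal F\subseteq\mathbb R^{\bar\Lambda}$$
as follows.

- $\mathcal E(\xi)$ is the column space of the matrix in Lemma 4, with $\bar k=3k$.
- $\mathcal X(\xi)$ is spanned by the coordinate sequences of the zero-state response $i\mapsto\sum_{j<i}A_1^{i-1-j}G_1\xi_j$.
- $\mathcal F$ is spanned by all sequences $i\mapsto v^\top A_1^iv'$. By the Cayley–Hamilton theorem, $\dim\mathcal F\le n$.

For $0\le a\le\bar\Lambda-k$, put $W_a=[a,a+k)$ and $t_0=t-k+1-a$. The interval $[t_0,t_0+\bar\Lambda)$ contains $W$ at position $W_a$. Its shifts by lags in $[-k,2k)$ stay inside $[0,\Lambda-1)$. Thus no index wraps around, and the shifted indicator channel vanishes on this interval.

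For each such lag $j$, the vector $z_{t_0+i+j}$ is a linear function, independent of $i$, of $x'_{t_0-k+i}$ and of the $3k$ noise vectors starting at that time. The state $x'_{t_0-k+i}$ is a free response plus a zero-state response. Therefore the restriction of $\mathcal V_{[-k,2k)}$ to the interval lies in $\mathcal U(\xi)$, where $\xi$ is the noise from time $t_0-k$ on. This array is standard Gaussian for every $a$. It suffices to find one deterministic $a$ for which $\phi_{W_a}(\mathcal U(\xi))$ obeys (12).

*Step 2: a bound for many copies at once.* Let $J=\lceil c\log^3(1/\beta)\rceil\lesssim\ell^3$. Take independent copies $\xi^1,\dots,\xi^J$, and put $\mathcal U^+=\sum_j\mathcal U(\xi^j)$ and $\mathcal E^+=\sum_j\mathcal E(\xi^j)$. Then
$$P_{\mathcal U^+}=P_{\mathcal E^+}+P',$$
where $P'$ is a projector of rank at most $(J+1)n$.

Each instant belongs to at most $k$ of the sets $W_a$. Hence, for some deterministic $a$, the $W_a$ block of $P'$ has expected trace at most $k(J+1)n/(\bar\Lambda-k+1)$. By Markov's inequality this trace is $\lesssim kJn/\bar\Lambda$ with probability at least $0.9$.

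Apply Lemma 4 with $\bar q=qJ$. Its hypothesis holds because $d>ckq\ell^4$, which also gives $3kqJ\le T$. Since $P_{\mathcal E^+}=E(E^\top E)^{-1}E^\top$, its $W_a$ block has norm $\lesssim kqJ\ell/\bar\Lambda$ with probability at least $0.9$. Together, these bounds give a number $\phi_0\lesssim krq\ell^4/d$ with
$$
\mathbb P\big(\phi_{W_a}(\mathcal U^+)>\phi_0\big)\le0.2 . \tag{13}
$$

*Step 3: amplification.* Let $\mathcal B=\{\xi:\phi_{W_a}(\mathcal U(\xi))>\phi_0\}$, and suppose that its Gaussian measure $\beta'$ exceeds $\beta$. Put $Q=\lceil1/\beta\rceil$ and $\rho=1/(2\log(1/\beta))$.

There are unit vectors $v_1,\dots,v_Q\in\mathbb R^J$ whose pairwise inner products are at most $\rho$ in absolute value. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $Q^2\exp(-J\rho^2/2)<1$.

Let $Y$ count the indices $i$ with $\sum_jv_{ij}\xi^j\in\mathcal B$. Then $\mathbb EY=Q\beta'\ge1$. By Lemma 3 and $\beta^{-2\rho}<3$,
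$$
\mathbb EY^2\le Q\beta'+Q^2\beta'^{\,2-2\rho}\le4(Q\beta')^2 .
$$
Thus $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/4$.

The generators of $\mathcal E(\xi)$ and $\mathcal X(\xi)$ are linear in $\xi$, so $\mathcal U(\sum_jv_{ij}\xi^j)\subseteq\mathcal U^+$. Hence $Y>0$ implies $\phi_{W_a}(\mathcal U^+)>\phi_0$, contradicting (13). This proves (12). A union bound over at most $T^3$ windows, instants and scales gives (6) with probability at least $1-\delta/8$.

*Step 4: the smoothing error.* For the analysis only, add $s$ as a further channel of the record. The pair $(z,s)$ has the form required by Lemma 5. Hence its lifts $\tilde{\mathcal L}_b$ satisfy (6) with probability at least $1-\delta/8$. They also satisfy Proposition 1(i).

At each scale $k$ the new projector differences annihilate $H_k(s|_I)$, as well as the matrix $Y$ of Section VII-B. So every lift of $g=e|_I$ has rank at most $r$. Polarization of Proposition 1(i) and von Neumann's trace inequality give
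$$
|g_t|=\Big|\sum_b\langle\tilde{\mathcal L}_bg,\tilde{\mathcal L}_b\mathbf 1_t\rangle\Big|
\le\sum_b\|\tilde{\mathcal L}_bg\|_F\,\|\tilde{\mathcal L}_b\mathbf 1_t\|_{(r)}
\lesssim\|g\|\sqrt{Mrq\ell^4/d_t^I}.
$$
Since $M\lesssim\ell$, this is (7). ∎

### D. Proof of Proposition 3

Write
$$\Omega(g)=\sum_b\|\mathcal L_bg\|_*,\qquad\Psi(g)=\Omega(g)+\sqrt{rM}\,\|g\| .$$
On $\mathbb R^N$ use the inner product $\langle v,v'\rangle_N=N^{-1}\sum_iv_iv_i'/\pi_{h_i}$, and identify $g\in\mathbb R^T$ with $(g_{h_i})_i$. Let $\eta_i=e_{h_i}+\sigma_{h_i}\gamma_i$.

*Step 1: three random events.* For $\lambda_0^2=c\mu\ell^4/N$, we show that with probability at least $1-\delta/2$, for all $g$,
$$
\|g\|_N^2\ge\tfrac34\|g\|^2-\lambda_0^2\Psi(g)^2, \tag{14}
$$
$$
|\langle\eta,g\rangle_N-\langle e,g\rangle|\le\lambda_0\sqrt V\,\Psi(g), \tag{15}
$$
$$
\sqrt V/2\le\|\eta\|_N\le2\sqrt V. \tag{16}
$$

Split $\mathcal L_b\mathbf 1_t/\sqrt{\pi_t}=\Phi'_{b,t}+\Phi''_{b,t}$, where $\Phi''_{b,t}$ carries the $r$ largest singular values. By (8),
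$$\|\Phi_{b,t}'\|^2\le\mu,\qquad\|\Phi_{b,t}''\|_F^2\le r\mu,\qquad
g_t/\sqrt{\pi_t}=\sum_b\langle\mathcal L_bg,\Phi'_{b,t}+\Phi''_{b,t}\rangle .$$
For any matrices $G_b',G_b''$ of matching sizes,
$$
\Big|\sum_b\langle\mathcal L_bg,G_b'+G_b''\rangle\Big|\le\Psi(g)\max_b\max\big\{\|G_b'\|,\ \|G_b''\|_F/\sqrt r\big\}. \tag{17}
$$
Below, Lemma 1 is applied to Frobenius norms by viewing a matrix as a column vector. All dimensions are at most $T^3$.

By (17), the functions $t\mapsto g_t/\sqrt{\pi_t}$ with $\Psi(g)\le1$ are bounded by $\sqrt\mu$. By (17), Lemma 1(a) and a union bound over $b$, their Rademacher complexity is $\lesssim\sqrt{\mu\ell/N}$. Lemma 2 and homogeneity give (14), except with probability $\delta/8$.

Except with probability $\delta/8$, all $|\gamma_i|\le c\sqrt\ell$. Condition on this event. The $\gamma_i$ remain independent and symmetric, with variance in $[1/2,1]$. The i.i.d. variables $X_i=\eta_i/\sqrt{\pi_{h_i}}$ then satisfy
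$$V/2\le\mathbb EX_i^2\le V,\qquad X_i^2\lesssim\Gamma\ell V .$$
Since $N\ge c\Gamma\ell^2$, the scalar Chernoff bound gives (16), except with probability $\delta/8$.

Moreover, $\mathbb E\langle\eta,g\rangle_N=\langle e,g\rangle$. Apply Lemma 1(b) to the centered averages of $X_i\Phi'_{b,h_i}$ and of $X_i\Phi''_{b,h_i}/\sqrt r$. Except with probability $\delta/8$, their operator and Frobenius norms, respectively, are all
$$
\lesssim\sqrt{\mu V\ell/N}+\ell\sqrt{\Gamma\ell V\mu}/N\lesssim\sqrt{\mu V\ell/N}.
$$
With (17), this proves (15).

*Step 2: a crude bound.* The constant in the hypothesis is chosen so that $\lambda\ge800\lambda_0$. Put
$$
\Delta=\hat g-g^\star,\qquad a=\sqrt{rM}\,\|\Delta\|,\qquad\rho_0=\|\eta\|_N,\qquad\rho=\|\eta-\Delta\|_N .
$$
The upper bound on $\lambda$ gives $\lambda a\le\|\Delta\|/25$.

Mirsky's inequality states that $\|X+Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$, where $\sigma_i(\cdot)$ are the ordered singular values. If $\operatorname{rank}X\le r$, it yields $\|X+Y\|_*\ge\|X\|_*+\|Y\|_*-2\sqrt r\|Y\|_F$. Summing over the lifts,
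$$
\Omega(g^\star)-\Omega(\hat g)\le2a-\Omega(\Delta). \tag{18}
$$
Comparing the objective at $\hat g$ and $g^\star$ now gives $\rho+\lambda\Psi(\Delta)\le\rho_0+3\lambda a$. By (14) and $\|\Delta\|_N\le\rho_0+\rho$,
$$
\tfrac{\sqrt3}2\|\Delta\|\le\rho_0+\rho+\lambda\Psi(\Delta)\le2\rho_0+\tfrac3{25}\|\Delta\| .
$$
Hence $\|\Delta\|\le3\rho_0$, and by (16),
$$
\rho+\lambda\Psi(\Delta)\le\tfrac32\rho_0\le3\sqrt V. \tag{19}
$$

*Step 3: the sharp bound.* The derivative of the objective at $\hat g$ in the direction $-\Delta$ is nonnegative. By convexity of $\Omega$ and (18),
$$
\|\Delta\|_N^2-\langle\eta,\Delta\rangle_N\le\lambda\rho\,(2a-\Omega(\Delta)). \tag{20}
$$
This also holds when $\rho=0$, since both sides then vanish.

By (19), $\lambda_0\Psi(\Delta)\le\sqrt V$. So (14) implies
$$\tfrac74\|\Delta\|_N^2\ge\tfrac54\|\Delta\|^2-2\lambda_0\sqrt V\,\Psi(\Delta).$$
Double (20), and use this inequality together with (15):
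$$
\|\Delta\|^2-2\langle e,\Delta\rangle\le-\tfrac14\|\Delta\|^2+(4\lambda_0\sqrt V+4\lambda\rho)a
+\Big[(4\lambda_0\sqrt V-2\lambda\rho)\,\Omega(\Delta)-\tfrac14\|\Delta\|_N^2\Big].
$$
The bracket is nonpositive. If $\rho\ge\sqrt V/4$, the coefficient of $\Omega(\Delta)$ is nonpositive. Otherwise $\|\Delta\|_N\ge\rho_0-\rho\ge\sqrt V/4$, and (19) gives
$$4\lambda_0\sqrt V\,\Omega(\Delta)\le12V/800\le V/64\le\tfrac14\|\Delta\|_N^2 .$$
Also $4\lambda_0\sqrt V+4\lambda\rho\le13\lambda\sqrt V$ by (19). Therefore
$$
\|\Delta-e\|^2-\|e\|^2\le-\tfrac14\|\Delta\|^2+13\lambda\sqrt{rMV}\,\|\Delta\|\le169\,\lambda^2rMV. \qquad∎
$$

### E. Proof of Theorem 1

Condition on a trajectory for which Proposition 2 holds with $\Lambda=T$. The instants and the sample errors are independent of it. We have $\pi_t=1/(Zd_t)$, where $Z=\sum_t1/d_t\lesssim\ell$.

Take $g^\star=s^\star$ and $\sigma_t=\sigma$, so that $\sigma^2\le V/T\le Z\pi_tV$. By Propositions 1 and 2, condition (8) holds with $\mu\lesssim q\ell^5$ and $\Gamma\lesssim rq\ell^6$.

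Choose $c_1$ so that $\lambda$ meets the lower bound of Proposition 3. Since $\lambda^2rM\lesssim c_1^2nq\ell^{10}/N$, a large $c_2$ ensures both $625\lambda^2rM\le\varepsilon$ and $N\ge c\Gamma\ell^2$. Proposition 3 then gives
$$\|\hat s-s\|^2\le\|e\|^2+\varepsilon(\|e\|^2+T\sigma^2).$$
The total failure probability is at most $3\delta/4$. ∎

### F. Proof of Theorem 2

*Weights.* An instant $t$ lies in $\bar d_t=\min\{d_t,\Lambda\}$ windows. For each such window $I_j$,
$$d_t-\Lambda\le\min\{j,T-\Lambda-j\}<d_t .$$
Hence $w_t\le\min\{1,\exp(d_t/\Lambda-R)\}$, and $w_t=1$ when $d_t\ge(R+1)\Lambda$, in particular when $d_t\ge\vartheta T$. The function $j\mapsto\log\alpha_j$ is $1/\Lambda$-Lipschitz, so $\alpha_j/w_t\le3/\bar d_t$ for $t\in I_j$. Also $\pi_t=1/(Z\bar d_t)$, with $Z\lesssim T/\Lambda+\ell\lesssim R/\vartheta$.

*Lifts.* Put $g^\star=\sqrt w\,s^\star$. Proposition 1(i) and the definition of $w$ give the first condition in (8). The common column space in Proposition 1(ii) gives the second.

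The sum of the $r$ largest eigenvalues is subadditive, and $t$ occupies different positions in different windows. On the event of Proposition 2, therefore,
$$
\|\mathcal L_b\mathbf 1_t\|_{(r)}^2\lesssim\sum_{j:\,t\in I_j}\frac{\alpha_j}{w_t}\cdot\frac{rq\ell^4}{d_t^{I_j}}\lesssim\frac{rq\ell^5}{\bar d_t}.
$$
So the third condition holds with $\mu\lesssim q\ell^5Z$.

*Errors.* The observations have the form required in Proposition 3, with error vector $e'$ and noise levels given by
$$
(e'_t,\sigma_t)=\begin{cases}(\sqrt{w_t}\,e_t,\ \sqrt{w_t}\,\sigma),&t\in\mathcal T,\\ (-\sqrt{w_t}\,s_t^\star,\ 0),&t\notin\mathcal T.\end{cases}
$$
At least half of the instants lie in $\mathcal T$ and have weight one. Hence $\sigma^2\le2V/T\le2Z\pi_tV$.

Since $\mathbb E(\|s^\star\|^2+\|e\|^2)=\mathbb E\|s\|^2\le TS^2$, we have $\|s^\star\|^2+\|e\|^2\le8TS^2/\delta$, except with probability $\delta/8$. The choice of $R$ then gives
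$$
\sum_{t:\,d_t\le2\Lambda}e_t'^2\le\exp(2-R)\,8TS^2/\delta\le\sigma^2/N\le\varepsilon\sigma^2 . \tag{21}
$$
If $d_t>2\Lambda$, take the window centered at $t$. It lies in $\mathcal T$, and the weights on it are within a factor $3$ of $w_t$. Thus (7) gives
$$e_t'^2\lesssim rq\ell^5V/\Lambda=rq\ell^5Z\pi_tV .$$
The fourth condition in (8) therefore holds with $\Gamma\lesssim rq\ell^5Z$.

As in Section VII-E, Proposition 3 applies for suitable $c_1,c_2$. Together with (21), it yields
$$
\sum_{t\in\mathcal T}w_t(\hat s_t-s_t)^2\le(1+\varepsilon)\Big(\sum_{t\in\mathcal T}w_te_t^2+\varepsilon\sigma^2\Big)+\varepsilon\sigma^2|\mathcal T| .
$$
Since $|\mathcal T|\le T-2$, the claim follows. The total failure probability is at most $7\delta/8$. ∎

### G. Proof of Theorem 3

Put $p_1=\min\{p,\lfloor n/2\rfloor\}$, $n_1=n-p_1$ and $d_1=n_1(m+p_1)$. Then $d/6\le d_1\le d$.

Split the state as $(x^a,x^b)\in\mathbb R^{n_1}\times\mathbb R^{p_1}$. Let $x^b$ be pure process noise, chosen so that $v_t=(u_t,x_t^b)$ is i.i.d. standard Gaussian. With $F$ the upper shift matrix, set
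$$
x^a_{t+1}=Fx_t^a+\Theta v_t,\qquad x_0^a=0,\qquad y_t=(x_t^b,0)+\nu_t,\qquad\Sigma_\nu=\sigma_\nu^2I .
$$
The matrix $A$ is nilpotent. The first coordinate is $s_t=\theta^\top\zeta_t$, where $\theta\in\mathbb R^{d_1}$ stacks the rows of $\Theta$. In this proof $\zeta_t=(v_{t-1},\dots,v_{t-n_1})$, with $v_t=0$ for $t<0$. Estimating $x^b$ by the corresponding outputs shows that $\mathbb E\|e\|^2\le T\|\theta\|^2\sigma_\nu^2$.

For almost every $\theta$, $\dim\ker A\le p$. Arbitrarily small perturbations of $C$ then make the system observable. As the perturbation vanishes, the law of the trajectory converges in total variation, because $\Sigma_\nu\succ0$. The error of the plug-in estimate above converges as well. The hypothesis and Markov's inequality therefore give, for the unperturbed system,
$$
\mathbb P_\theta\big(\|\hat s-s\|^2\le3\varepsilon T\sigma^2\big)\ge\frac12-\frac{\|\theta\|^2\sigma_\nu^2}{\varepsilon\sigma^2}.
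$$
Draw $\theta\sim\mathcal N(0,\sigma^2I/N)$, and take $\sigma_\nu$ so small that the averaged probability is at least $0.49$.

Reveal $v$ to the procedure. Both $v$ and the record are independent of $\theta$. Even with adaptive instants, the posterior of $\theta$ is therefore Gaussian, with precision
$$\Xi=\sigma^{-2}\Big(NI+\sum_i\zeta_{h_i}\zeta_{h_i}^\top\Big).$$
In case (i), $\operatorname{tr}\Xi\lesssim Nd/\sigma^2$ with probability at least $0.95$, by Markov's inequality. Lemma 4 gives $\sum_t\zeta_t\zeta_t^\top\succeq(T/16)I$ with probability at least $0.95$. On both events, the posterior covariance of $s$ has trace
$$
\upsilon\ge\frac T{16}\operatorname{tr}\Xi^{-1}\ge\frac{Td_1^2}{16\operatorname{tr}\Xi}\ge\frac{T\sigma^2d}{cN}.
$$

A centered Gaussian vector $G$ with $\mathbb E\|G\|^2=\upsilon$ satisfies $\mathbb E\exp(-a\|G\|^2)\le(1+2a\upsilon)^{-1/2}$. Taking $a=50/\upsilon$ gives $\mathbb P(\|G\|^2\le\upsilon/100)\le0.17$. By Anderson's inequality [18], translating a centered ball does not increase its Gaussian measure. Hence
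$$\mathbb P\big(\|\hat s-s\|^2\le T\sigma^2d/(100cN)\big)\le0.27 .$$
Comparison with $0.49$ forces $3\varepsilon>d/(100cN)$, which proves (i).

In case (ii), $\max_t\|\zeta_t\|^2\lesssim d\log T$ with probability at least $0.95$. The bound on $\operatorname{tr}\Xi$ gains a factor $\log T$, and the rest is unchanged. ∎

### H. Proof of Theorem 4

The regression uses $T'=T-L\ge T/2$ instants. Whiten $(s_{t-j},\zeta_t)$ on the range of its covariance, and let $F_k$ be the lag-$k$ covariance of the whitened vector, so that $\|F_k\|=\varrho_k$. By Wick's formula, its empirical covariance $\hat\Xi$ satisfies
$$
\mathbb E\|\hat\Xi-I\|_F^2=\frac1{T'^2}\sum_{t,t'}\Big((\operatorname{tr}F_{t-t'})^2+\operatorname{tr}F_{t-t'}^2\Big)\le\frac{2(D+1)^2\tau}{T'} .
$$
By (10) and Markov's inequality, except with probability $\delta/4$, every $\theta$ satisfies
$$
(1-\varepsilon)\mathcal R(\theta)\le\frac1{T'}\sum_{t=L}^{T-1}(s_{t-j}-\theta^\top\zeta_t)^2\le(1+\varepsilon)\mathcal R(\theta). \tag{22}
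$$

The vector $e$ is centered Gaussian and independent of the record, with covariance at most $\operatorname{Cov}(s)\preceq\kappa I$. The smoother is at least as accurate as any window estimator, so
$$\mathbb E\|e\|^2\le T\mathcal R_\star+L\kappa\le2TU,\qquad\operatorname{Var}\|e\|^2\le2\kappa\,\mathbb E\|e\|^2 .$$
By (10) and Chebyshev's inequality, $\|e\|^2\le3TU$, except with probability $\delta/4$. With $\Delta=\hat s-s^\star$, Theorem 1 then gives
$$
\|\Delta\|^2\le2\langle e,\Delta\rangle+4\varepsilon TU. \tag{23}
$$

Condition on the record and the instants. Write $e=e^1+e^2$, where $e^1$ is the conditional mean given the samples. Both parts have covariance at most $\kappa I$, and that of $e^1$ has rank at most $N$. The part $e^2$ is independent of the samples, and hence of $\Delta$. Therefore $\langle e,\Delta\rangle\le X\|\Delta\|$ for a random variable $X$ with $\mathbb EX^2\le2(N+1)\kappa$. By (23),
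$$\|\Delta\|^2\le4X^2+8\varepsilon TU .$$

Now restrict all sequences to the $T'$ regression targets. Let $\Pi$ be the projector onto the span of the regressors. It depends only on the record, so $\mathbb E\|\Pi e\|^2\le D\kappa$. By (10) and Markov's inequality, $X^2+\|\Pi e\|^2\le\varepsilon TU$, except with probability $\delta/4$. Then
$$\|\Pi(\hat s-s)\|^2=\|\Pi(\Delta-e)\|^2\lesssim\varepsilon TU .$$
The fitted values are $\Pi\hat s$. By Pythagoras' theorem and (22),
$$
(1-\varepsilon)T'\mathcal R(\hat\theta)\le\|s-\Pi s\|^2+\|\Pi(\hat s-s)\|^2\le(1+\varepsilon)T'\mathcal R_\star+c\,\varepsilon TU .
$$
Since $\varepsilon\le1/2$ and $T'\ge T/2$, the claim follows. ∎
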